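# The Optimal Error Floor of Stationary Linear Methods that Share Only Their Estimates under Markov Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus optimization when a Markov chain activates one node at a time. The active node sees only a fixed weighted sum of its neighbours' estimates and changes only its own memory, as in the asynchronous ADMM of Shah and Avrachenkov. For every connected graph and every lazy walk on it, we show that no time-invariant linear rule of this kind converges in mean square to the average of the nodes' data, however large its private memory. In particular, the linear convergence claimed for that ADMM fails. We then determine what such rules can achieve. Suppose that the error must decay to a floor with a large time constant $\tau$ and a bounded prefactor, that the stationary distribution is known, and that the transition probabilities are known to within a small $\Delta\ge0$. The best floor is then $\Theta(\tau^{-3/2}+\Delta/\tau)$, with constants depending on the network and the chain. A method with two variables per node attains this order for all smooth, strongly convex objectives.

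## I. Introduction

A network of $N$ nodes is to solve
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x),\tag{1}$$
where only node $i$ knows $f_i$. Synchronous decentralized ADMM solves smooth, strongly convex instances at a linear rate, and its nodes share nothing but their estimates $x_i$ [2]. Shah and Avrachenkov [1] run the same update at one node at a time, chosen by a Markov chain. Inactive nodes do no work, and no edge variables are stored. They claim that linear convergence survives, in particular for every admissible chain with uniform stationary distribution.

The synchronous method is exact because its multipliers always sum to zero, and updating one node at a time destroys this invariant. We ask whether other coefficients or more private memory can repair the damage, and how much accuracy can be retained if they cannot.

Let $x^*$ solve (1), let $R=\max_i|\arg\min f_i|$, and write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. We consider guarantees of the form
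$$\|x_i(k)-x^*\|\le\big(Be^{-k/\tau}+\varepsilon\big)R\qquad\text{for all }i,k,\tag{2}$$
with prefactor $B\ge1$, time constant $\tau\ge1$ and *floor* $\varepsilon\ge0$. Linear convergence is the case $\varepsilon=0$.

**Contributions:** Our lower bounds concern the *stationary linear rules* of Section II-B, which include the algorithm of [1]. They hold already for scalar averaging, on every connected graph, under every lazy walk and under i.i.d. sampling. Constants depend on the network and the chain but not on the rule.

- No such rule converges to $x^*$ in mean square for all data. Reaching and keeping accuracy $\varepsilon$ takes $\Omega(\varepsilon^{-2/3}\log(1/\varepsilon))$ steps, even if the rule is tuned to $\varepsilon$ and to the chain. The algorithm of [1] needs $\Omega(\varepsilon^{-2})$ steps, whatever its penalty parameter.
- A rule that satisfies (2) for two chains with the same stationary distribution has floor $\Omega(|K-K'|/(B\tau))$. Here $K$ and $K'$ are the weighted sums of their commute times across edges.
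- For large $\tau$ and small $\Delta$, a new method attains the floor $O(\tau^{-3/2}+\Delta/\tau)$ for smooth, strongly convex $f_i$. It does so simultaneously for all chains within distance $\Delta$ of a nominal chain that share its support and stationary distribution. This matches the lower bounds, including the logarithm.

**Related Literature:** Exact asynchronous versions of ADMM exchange more information than is allowed here. They use edge variables under independent activations [3], [4], or a travelling token [5]. The lower bounds of [9] for token methods limit the linear rate but do not exclude linear convergence.

When only estimates are read, the best trade-off we know of is that of asynchronous decentralized gradient descent, with a floor of order $1/\tau$ (see [6], under bounded delays). Frasca and Hendrickx [7] give upper bounds on the error of averaging schemes that preserve the mean only in expectation. We use the same kind of martingale to prove lower bounds. Donato Ridgley, Freeman and Lynch [8] explain why methods that communicate one variable lose exactness when pushed off an invariant subspace. Their remedy uses synchronous rounds and linearly growing messages.

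Our class of rules is modelled on the synchronous classes of [10], [11]. Our algorithm combines momentum [12] on a penalized problem, as in the synchronous method of [13], with proportional-integral consensus [14]. Correcting a Lyapunov function through the Poisson equation is classical [15].

Section II gives the model and the algorithm. Section III states and proves the results. Section IV contains an example and remarks on scope.

## II. Background

### A. Distributed model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph. Fix weights $w_{ij}=w_{ji}$ that are positive on edges and zero elsewhere, including the diagonal. Put
$$d_i=\sum_jw_{ij},\qquad y_i=\sum_jw_{ij}x_j,\qquad(\mathcal Lx)_i=d_ix_i-y_i .$$
Let $(\xi_k)$ be a Markov chain on $\mathcal V$ with transition matrix $P$, started at an arbitrary fixed node $o$.

**Assumption 1:** $\mathcal G$ is connected and $N\ge2$.

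**Assumption 2:** $P_{ii}>0$ for every $i$, $P_{ij}>0$ for every edge, and $P_{ij}>0$ if and only if $P_{ji}>0$.

This covers lazy walks on $\mathcal G$, reversible or not, and i.i.d. sampling. Let $\pi$ be the stationary distribution. Let $\mathcal P_\Delta$ be the set of transition matrices $P'$ with the same support and stationary distribution as $P$ and with $\max_{ij}|P'_{ij}-P_{ij}|\le\Delta$.

At step $k$, node $i=\xi_k$ reads $y_i(k)$ and updates its own memory. We write $\mathbb E_k$ for expectation given $\mathcal F_k=\sigma(\xi_0,\dots,\xi_k)$, and $\mathbb E^i$ for the chain started at $i$. The state at time $k+1$ is $\mathcal F_k$-measurable.

The positive constants $c,C,\varepsilon_0$, and those in $O(\cdot)$, depend only on the weighted graph and on a lower bound for the positive entries of the chains involved. In statements about Algorithm 1 they may also depend on the constants $\nu,L$ of Assumption 3 below.

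### B. Stationary linear rules and asynchronous ADMM

The lower bounds use the *averaging problem* $f_i(x)=\frac12(x-a_i)^2$ on $\mathbb R$. Here $x^*$ is the mean of the $a_i$ and $R=\max_i|a_i|$. Only the *unit data* $a=\mathbf e_1,\dots,\mathbf e_N$ will be needed, for which $x^*=1/N$.

A **stationary linear rule** gives node $i$ a state $s_i\in\mathbb R^{n_i}$, with
$$s_i(0)=a_ic_i,\qquad x_i=\ell_i^{\mathsf T}s_i,\qquad s_i(k+1)=A_is_i(k)+b_iy_i(k)\ \text{ if }\xi_k=i.\tag{3}$$
Inactive nodes keep their states. The dimensions $n_i$, matrices $A_i$ and vectors $b_i,c_i,\ell_i$ are arbitrary. They may depend on the network, the nominal chain and the target accuracy. One coordinate of $s_i$ can hold $a_i$, so gradient and proximal steps are allowed. The private coordinates need not stay bounded.

On the averaging problem with unit weights, the algorithm of [1] is
$$x_i^+=\frac{a_i-\mu_i+\rho(d_ix_i+y_i)}{1+2\rho d_i},\qquad\mu_i^+=\mu_i+\rho(d_ix_i^+-y_i).\tag{4}$$
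We start it from $\mu(0)=0$ and $x(0)\in\{0,a\}$, as is valid for the synchronous method. It is then of the form (3), with $s_i=(x_i,\mu_i,a_i)$. So are its relaxed, linearized and inertial variants with constant coefficients.

### C. Hitting-time functions

We use standard facts about finite chains [16, Ch. 2]. Hitting times have bounded second moments, and the mean return time to $j$ is $1/\pi_j$. For $u:\mathcal V\to\mathbb R$, the Poisson equation $\hat u-P\hat u=u-\pi(u)$ has a solution that is linear in $u$ and bounded by $C\max|u|$. Summation by parts then gives, uniformly in $0<\theta<1$,
$$\mathbb E^i\sum_{l\ge0}\theta^lu(\xi_l)=\frac{\pi(u)}{z}+O(\max|u|),\qquad z:=1-\theta.\tag{5}$$

Let $H_j=\min\{l\ge0:\xi_l=j\}$. The weighted sum of commute times across edges is
$$K(P)=\sum_{i,j}w_{ij}\,\mathbb E^iH_j .$$
For $0<\theta\le1$ define
$$\zeta_j(i)=\mathbb E^i\theta^{H_j},\qquad\psi_j(i)=\mathbb E^i\sum_{l<H_j}\theta^l\frac{w_{\xi_lj}}{\pi_{\xi_l}},\qquad t_j=\theta(P\zeta_j)(j),\qquad\kappa_j=\theta(P\psi_j)(j).$$
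Then $\zeta_j(j)=1$ and $\psi_j(j)=0$. For $i\ne j$, conditioning on the first step gives
$$\zeta_j(i)=\theta(P\zeta_j)(i),\qquad\psi_j(i)=w_{ij}/\pi_i+\theta(P\psi_j)(i).\tag{6}$$
Write $\phi_j$ for $\psi_j$ at $\theta=1$, and put $\phi(i,x)=\sum_j\phi_j(i)x_j$.

**Lemma 1.** *We have $\zeta_j=1+O(z)$, $\psi_j=\phi_j+O(z)$, $t_j=1-z/\pi_j+O(z^2)$ and $\kappa_j=d_j/\pi_j+O(z)$. Moreover,*
$$\sum_j(d_j-\pi_j\kappa_j)=zK(P)+O(z^2),\tag{7}$$
$$(P\phi)(i,x)-\phi(i,x)=(\mathcal Lx)_i/\pi_i.\tag{8}$$
*The function $\phi(\cdot,\mathbf 1)$ is constant, and $\phi_j(i)\ge c$ for $i\ne j$.*

*Proof.* The first three expansions follow from the moment bounds, since $t_j$ is the generating function of the return time to $j$.

Reversing a path from $j$ to $i$ that does not revisit $j$ gives
$$\pi_j\kappa_j=\sum_iw_{ij}\,\mathbb E^i_{\rm rev}\theta^{H_j},$$
where the expectation refers to the time-reversed chain. The commute time between $i$ and $j$ is $1/(\pi_i\Pr[\text{an excursion from }i\text{ visits }j])$, so time reversal does not change it. This proves (7) and the expansion of $\kappa_j$.

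Equation (8) follows from (6) and the value $\kappa_j=d_j/\pi_j$ at $\theta=1$. It shows that $\phi(\cdot,\mathbf 1)$ is harmonic, hence constant. Finally, with probability at least $c$ the chain follows a shortest path in $\mathcal G$ from $i$ to $j$. It then visits a neighbour of $j$ before time $H_j$. ∎

Define the martingale differences
$$M_k=\phi(\xi_{k+1},x(k+1))-(P\phi)(\xi_k,x(k+1)).$$
At step $k$ only the coordinate $i=\xi_k$ changes, and $\phi_i(i)=0$. Hence (8) gives
$$\phi(\xi_{k+1},x(k+1))-\phi(\xi_k,x(k))=M_k+(\mathcal Lx(k+1))_i/\pi_i.\tag{9}$$

### D. The proposed algorithm

From the nominal chain $P$, compute the numbers $\chi_i=d_i/\pi_i-\pi(\phi_i)$.

> **Algorithm 1**
>
> **Input:** Parameters $\eta,h,\gamma,\beta>0$. Node $i$ knows $\pi_i$ and $\chi_i$.
>
> **Initial conditions:** $x_i=v_i=0\in\mathbb R^n$. The variable $v_i$ is private.
>
> **For** $k=0,1,2,\dots$, node $i=\xi_k$ does the following:
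>
> 1. Compute $r=d_ix_i-y_i$ and $q=\eta(v_i-r)/\pi_i$.
> 2. Set $v_i\leftarrow v_i-\eta h\,(r/\pi_i+\chi_iq)-\gamma q-\eta\beta\gamma^2\,\nabla f_i(x_i)/\pi_i$.
> 3. Set $x_i\leftarrow x_i+q$.

On the averaging problem this is a stationary linear rule. The variable $v_i$ acts as a velocity and $\gamma$ as friction. Residuals $r$ that are read at different times do not cancel in $\sum_iv_i$. The term $\chi_iq$ removes the systematic part of this discrepancy, and the friction absorbs the rest.

## III. Convergence Analysis

Assumptions 1 and 2 hold throughout. The upper bound also uses the following.

**Assumption 3:** Each $f_i:\mathbb R^n\to\mathbb R$ is $\nu$-strongly convex and has an $L$-Lipschitz gradient.

**Theorem 2 (optimal floor).**

*(a) Let $0\le\Delta\le\frac12$. If a stationary linear rule satisfies (2) for all averaging problems and all chains in $\mathcal P_\Delta$, then*
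$$\varepsilon\ge\frac cB\Big(\tau^{-3/2}+\frac\Delta\tau\Big).$$

*(b) There are constants $\tau_0,\Delta_0>0$ with the following property. For $\tau\ge\tau_0$ and $0\le\Delta\le\Delta_0$, Algorithm 1 can be tuned to satisfy (2) with*
$$B=C,\qquad\varepsilon=C\Big(\tau^{-3/2}+\frac\Delta\tau\Big),$$
*for all chains in $\mathcal P_\Delta$ and all functions satisfying Assumption 3.*

The two terms in (a) have different causes, which the next two theorems separate. Say that a rule is *$\varepsilon$-accurate from time $T$* if $\|x_i(k)-x^*\|\le\varepsilon$ for all $i$, all $k\ge T$ and all unit data. Nothing is assumed about the iterates before time $T$.

**Theorem 3 (one chain).** *If $0<\varepsilon\le\varepsilon_0$ and a stationary linear rule is $\varepsilon$-accurate from time $T$, then*
$$T\ge c\,\varepsilon^{-2/3}\ln(1/\varepsilon).$$
*No stationary linear rule has $\|x(k)-x^*\mathbf 1\|\to0$ for all averaging problems.*

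Theorem 2(b) with $\Delta=0$ shows that this bound on $T$ is sharp.

**Theorem 4 (two chains).** *Let $P$ and $P'$ satisfy Assumption 2 and have the same stationary distribution. If one stationary linear rule satisfies (2) for all averaging problems under both chains, then*
$$\varepsilon\ge c\,\frac{|K(P)-K(P')|}{B\tau}.$$

**Proposition 5 (the ADMM of [1]).** *Let $\rho>0$ be arbitrary and $0<\varepsilon\le\varepsilon_0$. If (4) is $\varepsilon$-accurate from time $T$, then $T\ge c\,\varepsilon^{-2}$.*

Theorem 3 applies to (4) under a lazy Metropolis chain with uniform $\pi$. The linear convergence of $x(k)$ to $x^*$ asserted in [1, Section III] is therefore false. The argument there treats a node's update as a block of the synchronous update, and it factors expectations as though $\xi_k$ were independent of the current iterate.

### A. Movement creates noise

Put $\sigma_k=(\mathbb E_kM_k^2)^{1/2}$.

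**Lemma 6.** *Almost surely,*
$$|(\mathcal Lx(k+1))_{\xi_k}|\le C\sigma_k\quad(k\ge0),\qquad|x(k+1)-x(k)|\le C(\sigma_{k-1}+\sigma_k)\quad(k\ge1).$$

*Proof.* Let $i=\xi_k$. On the support of row $i$ of $P$, the function $\phi(\cdot,x(k+1))$ varies by at most $C\sigma_k$. This support contains $i$, so (8) gives the first bound.

For the second, let $j=\xi_{k-1}$ if $\xi_{k-1}\ne i$, and let $j$ be any neighbour of $i$ otherwise. By Assumption 2, both $i$ and $j$ lie in the supports of rows $\xi_{k-1}$ and $\xi_k$. Thus $\phi(j,x)-\phi(i,x)$ is $O(\sigma_{k-1})$ at $x=x(k)$ and $O(\sigma_k)$ at $x=x(k+1)$. These two values differ by $\phi_i(j)\,(x_i(k+1)-x_i(k))$, and $\phi_i(j)\ge c$. ∎

Write
$$\epsilon_k=\|x(k)-x^*\mathbf 1\|,\qquad u_k=\|M_k\|,\qquad U_k=\Big(\sum_{l=k}^{T-1}u_l^2\Big)^{1/2},$$
with $U_k=0$ for $k\ge T$. If the rule is $\varepsilon$-accurate from time $T$, Lemma 6 gives
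$$\epsilon_{k+1}\le C\varepsilon+C\sum_{l=k}^{T-1}u_l\le C\varepsilon+C\sqrt T\,U_0\qquad(0\le k<T).\tag{10}$$
For the data $\mathbf e_o$ we have $x_i(1)=0$ when $i\ne o$, so $\epsilon_1\ge1/N$. For small $\varepsilon$ it follows that $T\ge2$ and
$$\sqrt T\,U_0\ge c\qquad\text{for the data }\mathbf e_o.\tag{11}$$

*Proof of Proposition 5.* Use the data $\mathbf e_o$. By (4) and (9), the process
$$\Xi_k=\rho\,\phi(\xi_k,x(k))-\sum_i\mu_i(k)/\pi_i$$
has increments $\rho M_k$. Hence $\Xi_T$ has standard deviation $\rho U_0$.

Let $l\ge T$ be the next activation time of node $i$. By (4),
$$\mu_i(T)=a_i-x_i(l+1)-\rho\big(2d_ix_i(l+1)-d_ix_i(l)-y_i(l)\big).$$
Given $\mathcal F_T$, the event $l<T+N$ has probability at least $c$. Therefore
$$\|\mu_i(T)-(a_i-x^*)\|\le C(1+\rho)\varepsilon .$$
Since $\phi(\cdot,\mathbf 1)$ is constant, $\Xi_T$ is within $C(1+\rho)\varepsilon$ of a constant in norm. Thus $\rho U_0\le C(1+\rho)\varepsilon$.

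If $\rho\ge1$, the claim follows from (11). If $\rho<1$, take $i\ne o$. Then (4) and Lemma 6 give
$$\frac1{2N}\le\|\mu_i(T)\|\le C\rho\sqrt T\,U_0\le C\sqrt T\,\varepsilon.\qquad∎$$

### B. A balance law for every rule

A general rule has no martingale like $\Xi_k$, but it has a discounted substitute. Consider the rational function
$$g_i(t)=\ell_i^{\mathsf T}(I-tA_i)^{-1}b_i .$$
If $g_i\equiv0$, then $x_i$ ignores all inputs and an error below $1/N$ is impossible. We may therefore assume $g_i\not\equiv0$.

Call $t$ *admissible for $i$* if $I-tA_i$ is invertible and $g_i(t)\ne0$. This excludes finitely many values. For admissible $t$ define
$$\lambda_i=\frac1{g_i(t)}-d_i,\qquad m_i(k)=\frac{\ell_i^{\mathsf T}(I-tA_i)^{-1}A_i\,s_i(k)}{g_i(t)}.$$
We always evaluate these at $t=t_i(\theta)$. The power series $t_i(\theta)$ has nonnegative coefficients, and its derivative is at least $P_{ii}$. So only finitely many $\theta$ are excluded.

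Put $\delta_i=(\lambda_i+d_i)/\pi_i-\kappa_i$. By Lemma 1,
$$|\delta_i|\le C(|\lambda_i|+z),\qquad\pi(\delta)=\sum_i\lambda_i+zK(P)+O(z^2).\tag{12}$$

**Lemma 7.** *Let $\sup_k\|x(k)\|<\infty$ and $0<\theta<1$. If $t_i$ is admissible for $i$, then*
$$\zeta_i(\xi_k)m_i(k)=\mathbb E_k\sum_{l\ge k}\theta^{l-k}\mathbb 1\{\xi_l=i\}\big[(\mathcal Lx(l+1))_i+\lambda_ix_i(l+1)\big].\tag{13}$$
*If this admissibility holds for every node, then*
$$\Lambda(k):=\sum_j\Big[\frac{\zeta_j(\xi_k)m_j(k)}{\pi_j}+\psi_j(\xi_k)x_j(k)\Big]=\mathbb E_k\sum_{l\ge k}\theta^{l-k}\delta_{\xi_l}x_{\xi_l}(l+1).\tag{14}$$

*Proof.* Let $p^{\mathsf T}=\ell_i^{\mathsf T}(I-t_iA_i)^{-1}/g_i(t_i)$. At an activation of $i$ we have
$$p^{\mathsf T}s_i^+=m_i+y_i,\qquad p^{\mathsf T}(I-t_iA_i)s_i^+=(d_i+\lambda_i)x_i^+ .$$
Hence
$$m_i-t_im_i^+=(d_i+\lambda_i)x_i^+-y_i=(\mathcal Lx^+)_i+\lambda_ix_i^+ .$$
Together with (6), this shows that $\zeta_i(\xi_k)m_i(k)-\theta\,\mathbb E_k[\zeta_i(\xi_{k+1})m_i(k+1)]$ equals the term $l=k$ of (13).

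With $i=\xi_k$, the corresponding one-step difference of $\sum_j\psi_j(\xi_k)x_j(k)$ is $y_i(k)/\pi_i-\kappa_ix_i(k+1)$, again by (6). Adding the two gives
$$\Lambda(k)-\theta\,\mathbb E_k\Lambda(k+1)=\delta_ix_i(k+1).$$

Both identities now follow by iteration, provided $\theta^k\|m_i(k)\|\to0$. By the Cayley–Hamilton theorem, $m_i$ is a linear combination of the numbers $\ell_i^{\mathsf T}A_i^js_i$, $0\le j<n_i$. These numbers are fixed linear functions of the current output and of the inputs and outputs at the next $n_i$ activations of $i$. By Cayley–Hamilton again, so are their values after those activations. Thus $|m_i(k)|$ is at most a multiple of $|a_i|+\max_{l\le k}|x(l)|$, with a factor depending on the rule and on $\theta$ but not on $k$. So $\|m_i(k)\|$ grows at most linearly. ∎

For given unit data, define
$$S_i=\mathbb E\sum_{l\ge0}\theta^l\mathbb 1\{\xi_l=i\}x_i(l+1),\qquad Y_i=\mathbb E\sum_{l\ge0}\theta^l\mathbb 1\{\xi_l=i\}(\mathcal Lx(l+1))_i .$$
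By (5),
$$|zS_i-\pi_i/N|\le Cz+z\sum_{l\ge0}\theta^l\epsilon_{l+1}.\tag{15}$$
Taking $k=0$ in (13) gives
$$Y_i+\lambda_iS_i=0\ \text{ for data }\mathbf e_j,\ j\ne i;\qquad Y_o+\lambda_oS_o=m_o(0)\ \text{ for data }\mathbf e_o.\tag{16}$$

### C. Proof of Theorem 3

We may assume $T\le\varepsilon^{-3/4}$, since otherwise the bound holds. Let $U$ be the largest value of $U_0$ over the unit data. By (11), $\sqrt T\,U\ge c$. Choose $\theta$ with every $t_i$ admissible and
$$\frac{\varepsilon}{2\sqrt T\,U}\le z\le\frac{\varepsilon}{\sqrt T\,U}.$$
Then $z\le C\varepsilon$. For small $\varepsilon$ we have $\theta^T\ge\frac12$ and $\zeta_i\ge\frac12$.

*Claim 1: We have $|\delta_i|\le C\varepsilon$. For all unit data and $k\ge1$, we also have $z\|m_i(k)\|+z\|x(k)\|\le C\varepsilon$.*

*Proof.* Split each of the following sums at $l=T$. Use Lemma 6 and (10) before time $T$, and accuracy afterwards. For every $k\ge0$,
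$$\sum_{l\ge k}\theta^{l-k}\|(\mathcal Lx(l+1))_{\xi_l}\|\le C\sqrt T\,U+C\varepsilon/z\le C\varepsilon/z,$$
$$z\sum_{l\ge k}\theta^{l-k}\epsilon_{l+1}\le CzT^{3/2}U+C\varepsilon\le C\varepsilon T\le C\varepsilon^{1/4}.$$
Thus $|Y_i|\le C\varepsilon/z$, and $S_i\ge c/z$ by (15). Now (16) gives $|\lambda_i|\le C\varepsilon$, and (12) gives $|\delta_i|\le C\varepsilon$.

Inserting the same two estimates in (13) gives $\|m_i(k)\|\le C\varepsilon/z$. Finally, (10) and accuracy give $\|x(k)\|\le C\sqrt T\,U\le C\varepsilon/z$. ∎

From now on fix unit data for which $U_0=U$.

*Claim 2: There is a constant $C_1$ such that, for $0\le k<T$,*
$$U_k\le C_1\varepsilon\sum_{l=k}^{T-1}(l-k+1)u_l+C_1\varepsilon TU.\tag{17}$$

*Proof.* Let
$$\Phi_k=\sum_{l\ge k}\theta^{l-k}\delta_{\xi_l}\big(x_{\xi_l}(l+1)-x^*\big).$$
By (14), (5), Lemma 1 and Claim 1, up to an error of norm $O(\varepsilon)$,
$$\mathbb E_{k+1}\Phi_{k+1}=\phi(\xi_{k+1},x(k+1))+\Big[\sum_j\frac{m_j(k+1)}{\pi_j}-\frac{x^*\pi(\delta)}z\Big].$$
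The bracket is $\mathcal F_k$-measurable. So $D_k:=\mathbb E_{k+1}\Phi_{k+1}-\mathbb E_k\Phi_{k+1}$ satisfies $\|D_k-M_k\|\le C\varepsilon$.

For $l\ge k$ we have $\mathbb E_{l+1}\Phi_k-\mathbb E_l\Phi_k=\theta^{l+1-k}D_l$. These differences are orthogonal, and hence
$$\|\Phi_k\|\ge\tfrac12\big(U_k-C\varepsilon\sqrt T\big).$$
On the other hand, Claim 1 and (10) give
$$\|\Phi_k\|\le C\varepsilon\Big(\sum_{l=k}^{T-1}\epsilon_{l+1}+\frac\varepsilon z\Big)\le C\varepsilon\sum_{l=k}^{T-1}(l-k+1)u_l+C\varepsilon^2T+C\varepsilon\sqrt T\,U .$$
Since $\varepsilon^2T\le\varepsilon\sqrt T\le C\varepsilon TU$, the claim follows. ∎

Let $J=\lfloor(8C_1\varepsilon)^{-2/3}\rfloor$. Cut the sum in (17) into blocks of length $J$ and apply Cauchy–Schwarz to each block:
$$U_k\le\frac18\sum_{j\ge0}(j+1)U_{k+jJ}+C_1\varepsilon TU .$$
Put $U^*=\max_{j\ge0}2^jU_{jJ}\ge U>0$. The maximum is attained at an index with $jJ<T$. Since $\sum_{j\ge0}(j+1)2^{-j}=4$, we obtain
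$$U^*\le\tfrac12U^*+2^{T/J}C_1\varepsilon TU .$$
Therefore $2^{T/J}\ge(2C_1\varepsilon T)^{-1}\ge c\,\varepsilon^{-1/4}$, which is the required bound on $T$.

For the last assertion, append the constant $1$ to the joint state $s(k)$. The matrices $\mathbb E[s(k)s(k)^{\mathsf T}\mathbb 1\{\xi_k=i\}]$ obey a fixed linear recursion, so $\epsilon_k^2$ is a linear recurrent sequence. If it tends to zero, it does so geometrically. The rule would then be $\varepsilon$-accurate from a time proportional to $\ln(1/\varepsilon)$, contradicting the bound as $\varepsilon\to0$. ∎

### D. Proofs of Theorem 4 and Theorem 2(a)

*Proof of Theorem 4.* The claim is trivial for $\varepsilon>\varepsilon_0$, because $B\tau\ge1$ and $K\le C$. The case $\varepsilon=0$ follows from the positive case. So let $0<\varepsilon\le\varepsilon_0$ and put $z_0=\varepsilon/(B\tau)\le\varepsilon$.

For $z\in[z_0/4,2z_0]$, guarantee (2) and the inequality $l\theta^{l-1}\le1/z$ give
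$$\sum_l\theta^l\epsilon_{l+1}\le C\varepsilon/z,\qquad\sum_ll\theta^{l-1}\epsilon_{l+1}\le C\varepsilon/z^2 .\tag{18}$$
With (15), it follows that for all unit data
$$c/z\le S_i\le C/z,\qquad|Y_i|\le C\varepsilon/z,\qquad|\partial_\theta S_i|\le C/z^2,\qquad|\partial_\theta Y_i|\le C\varepsilon/z^2 .$$
Let $m$ denote $m_o(0)$ for the data $\mathbf e_o$. By (16), on the admissible points of this interval:

- $\lambda_i=O(\varepsilon)$, and $\lambda_i$ is Lipschitz in $\theta$ with constant $O(\varepsilon/z_0)$;
- $m$ is Lipschitz in $\theta$ with constant $O(\varepsilon/z_0^2)$.

Mark the quantities belonging to $P'$ with a prime. Choose $z\in[z_0/2,z_0]$ with every $t_i$ and $t_i'$ admissible. The chains share $\pi$, so $t_i'-t_i=O(z^2)$ by Lemma 1. Since $\partial_\theta t_i\ge P_{ii}$, there is $\theta_i=\theta+O(z^2)$ with $t_i(\theta_i)=t_i'(\theta)$.

As functions of $t$, the quantities $\lambda_i$ and $m$ depend on the rule alone. The Lipschitz bounds therefore give
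$$|\lambda_i'-\lambda_i|+z|m'-m|\le C\varepsilon z\le C\varepsilon^2.\tag{19}$$

Now apply (14) at $k=0$ with the data $\mathbf e_o$. All nodes other than $o$ have zero state and $\psi_o(o)=0$, so $\Lambda(0)=m/\pi_o$. By (12), $\delta_i=O(\varepsilon)$. By (5) and (18), the right side of (14) is $\pi(\delta)/(Nz)+O(\varepsilon^2/z)$. Using (12) once more,
$$\frac{Nzm}{\pi_o}=\sum_i\lambda_i+zK(P)+O(\varepsilon^2).$$
The same identity holds for $P'$. Subtracting the two and using (19) gives
$$z\,|K(P)-K(P')|\le C\varepsilon^2 .$$
Since $z\ge\varepsilon/(2B\tau)$, the theorem follows. ∎

*Proof of Theorem 2(a).* The chain $P'=(1-\Delta)P+\Delta I$ belongs to $\mathcal P_\Delta$, and $K(P')=K(P)/(1-\Delta)$. Theorem 4 gives $\varepsilon\ge c\Delta/(B\tau)$.

It remains to show $\varepsilon\ge c\tau^{-3/2}/B$. This is trivial if $\varepsilon\ge\min(\varepsilon_0/2,1/B)$, and Theorem 3 excludes $\varepsilon=0$. In the remaining case the rule is $2\varepsilon$-accurate from time $\lceil2\tau\ln(1/\varepsilon)\rceil$. Theorem 3 then gives $\tau\ge c\,\varepsilon^{-2/3}$. ∎

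### E. Proof of Theorem 2(b)

Let $\eta\le1$ be a small constant, fixed below. Until then, no constant depends on $\eta$. Take $\Delta$ to be at most half the smallest positive entry of $P$, suppose $\sqrt\gamma+\Delta\le\eta$, and set
$$\beta=\frac{\nu}{4L^2},\qquad h=\frac{\gamma}{\sqrt\gamma+\Delta},\qquad\alpha=\frac{\beta\gamma^2}{h}=\beta(\gamma^{3/2}+\Delta\gamma).$$
These choices give
$$h\le\eta,\qquad\gamma\le\eta h,\qquad h^2\le\gamma,\qquad h\Delta\le\gamma.\tag{20}$$
Let $\omega$ be the smallest positive eigenvalue of $\mathcal L$, and let $\mathcal L^\dagger$ be its pseudoinverse.

**The rest point.** Put $F(x)=\sum_if_i(x_i)$. Let $x^\alpha$ minimize $\frac12\langle x,\mathcal Lx\rangle+\alpha F(x)$, and let $v^\alpha=\mathcal Lx^\alpha$. Every activation leaves $(x^\alpha,v^\alpha)$ fixed.

Set $e=x^\alpha-x^*\mathbf 1$ and $e^0=-\alpha\mathcal L^\dagger\nabla F(x^*\mathbf 1)$. The blocks of $\nabla F(x^*\mathbf 1)$ sum to zero, so optimality of $x^\alpha$ reads
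$$\mathcal L(e-e^0)+\alpha\big(\nabla F(x^\alpha)-\nabla F(x^*\mathbf 1)\big)=0 .$$
Taking the inner product with $e-e^0$ gives $\nu|e|^2\le L|e||e^0|$. Also $|x^*|\le LR/\nu$, and so $|\nabla F(x^*\mathbf 1)|\le CR$. Hence
$$|x^\alpha-x^*\mathbf 1|\le C\alpha R.\tag{21}$$

**Coordinates.** Let $X=x-x^\alpha$ and $V=v-v^\alpha$, with averages $\bar X,\bar V$ over the nodes. Define $Z=(Z_1,Z_2,Z_3,Z_4)$ by
$$Z_2=V-\bar V\mathbf 1,\qquad Z_1=Z_2-\mathcal LX,\qquad Z_3=\bar V,\qquad Z_4=\gamma\bar X .$$
The blocks of $Z_1$ and of $Z_2$ sum to zero, and $X-\bar X\mathbf 1=\mathcal L^\dagger(Z_2-Z_1)$. The maps
$$G_i(u)=\gamma\big(\nabla f_i(x_i^\alpha+u/\gamma)-\nabla f_i(x_i^\alpha)\big)$$
vanish at zero, are $L$-Lipschitz and are $\nu$-strongly monotone.

When node $i$ is active, put $\varrho_i=Z_{1,i}+Z_3$. Then $q=\eta\varrho_i/\pi_i$ and
$$V_i^+-V_i=-\eta h\Big(\frac{(\mathcal LX)_i}{\pi_i}+\chi_iq\Big)-\gamma q-\frac{\eta\gamma\beta}{\pi_i}G_i(\gamma X_i),\tag{22}$$
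where $\gamma X_i=Z_4+O(\gamma|Z|)$. By (20),
$$\begin{aligned}
Z_1^+-Z_1&=-\frac\eta{\pi_i}(\mathcal L\mathbf e_i)\otimes\varrho_i+O(\eta^2|Z|),\\
Z_2^+-Z_2&=-\frac{\eta h}{\pi_i}\Big(\mathbf e_i-\frac{\mathbf 1}N\Big)\otimes(Z_{2,i}-Z_{1,i})+O(\eta^2h|Z|),\\
Z_4^+-Z_4&=\frac{\eta\gamma}{N\pi_i}\varrho_i .
\end{aligned}\tag{23}$$
Together, (22) and (23) give $|Z^+-Z|\le C\eta|Z|$.

**The mean velocity.** Let $P'\in\mathcal P_\Delta$ be the true chain, with associated quantities $\phi'$ and $\chi'$. The linear systems (6) have uniformly bounded inverses, so $|\chi_i'-\chi_i|\le C\Delta$. Define
$$\hat Z_3=Z_3+\frac{\eta h}N\sum_j\big(\phi_j'(\xi_k)-\pi(\phi_j')\big)X_j .$$
Because $\phi'(\cdot,\mathbf 1)$ is constant, the sum depends on $X$ only through $X-\bar X\mathbf 1$. Thus $|\hat Z_3-Z_3|\le C\eta h(|Z_1|+|Z_2|)$.

Apply (9) to $X$ and $P'$. In one step the sum increases by
$$M_k'+(\mathcal LX)_i/\pi_i+\chi_i'q,$$
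where $\mathbb E_kM_k'=0$ and $|M_k'|\le C|Z|$. This cancels the first term of (22), apart from the martingale term and $\eta h(\chi_i'-\chi_i)q$. Since $h\Delta\le\gamma$,
$$\hat Z_3^+-\hat Z_3=\frac{\eta h}NM_k'-\frac{\eta\gamma}{N\pi_i}\big(\varrho_i+\beta G_i(Z_4)\big)+O(\eta^2\gamma|Z|).\tag{24}$$

**The Lyapunov function.** Let
$$W=\frac{|Z_1|^2}{\eta\omega}+\frac{|Z_2|^2}{\eta h}+\frac{|\hat Z_3|^2+|\hat Z_3+Z_4|^2}{\eta\gamma}.$$
Then $c|Z|^2/\eta\le W\le C|Z|^2/(\eta\gamma)$.

Expand the squares using (23) and (24). The term $M_k'$ has conditional mean zero. Its square contributes $O(\eta h^2|Z|^2/\gamma)$, which is $O(\eta|Z|^2)$ because $h^2\le\gamma$. The other squared increments and the remainders also contribute $O(\eta|Z|^2)$, as does replacing $\hat Z_3$ by $Z_3$ in the remaining linear terms. Hence
$$\mathbb E_kW^+-W\le Q(\xi_k,Z)+C\eta|Z|^2,$$
where
$$\frac{\pi_i}2Q(i,Z)=-\frac{\langle(\mathcal LZ_1)_i,\varrho_i\rangle}\omega-\langle Z_{2,i},Z_{2,i}-Z_{1,i}\rangle-\frac{\langle Z_3,\varrho_i\rangle}N-\frac\beta N\langle2Z_3+Z_4,G_i(Z_4)\rangle .$$
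Summing over $i$ and using $2\beta^2L^2=\beta\nu/2$,
$$\begin{aligned}
\tfrac12\sum_i\pi_iQ(i,Z)&\le-|Z_1|^2-|Z_2|^2+\langle Z_1,Z_2\rangle-|Z_3|^2+2\beta L|Z_3||Z_4|-\beta\nu|Z_4|^2\\
&\le-\tfrac12\big(|Z_1|^2+|Z_2|^2+|Z_3|^2+\beta\nu|Z_4|^2\big).
\end{aligned}$$

Let $\hat Q(\cdot,Z)$ solve the Poisson equation of $P'$ for $Q(\cdot,Z)$. The function $Q$ is a sum of products of Lipschitz maps that vanish at zero. Therefore
$$|\hat Q(i,Z)|\le C|Z|^2,\qquad|\hat Q(i,Z^+)-\hat Q(i,Z)|\le C\eta|Z|^2 .$$
It follows that $\hat W=W+\hat Q(\xi_k,Z)$ satisfies
$$\mathbb E_k\hat W^+-\hat W\le-(c-C\eta)|Z|^2 .$$
Fix $\eta$ so small that $C\eta\le c/2$ and $W/2\le\hat W\le2W$. Then, for a constant $c_2>0$,
$$\mathbb EW(k)\le4e^{-2c_2\gamma k}\,W(0).$$

**Conclusion.** At time zero, $Z_1=0$ and $Z_3=0$. By (21) and $\alpha\le C\gamma$, the quantities $Z_2$, $\hat Z_3$ and $Z_4$ are $O(\gamma R)$. So $W(0)\le C\gamma R^2$. At all times,
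$$|X|^2\le C\big(|Z_1|^2+|Z_2|^2+|Z_4|^2/\gamma^2\big)\le CW/\gamma .$$
Combining these bounds with (21),
$$\|x(k)-x^*\mathbf 1\|\le C\big(e^{-c_2\gamma k}+\gamma^{3/2}+\Delta\gamma\big)R .$$
Take $\gamma=1/(c_2\tau)$. The condition $\sqrt\gamma+\Delta\le\eta$ holds when $\tau_0$ is large and $\Delta_0$ is small. ∎

## IV. An Example and Remarks

Take unit weights and the walk $P=I-p\mathcal L$ with $0<p<1/\max_id_i$. On a path, this is the symmetric version of the walk simulated in [1]. Here $\pi$ is uniform, and (8) gives $\phi_j(i)=N/p$ for $i\ne j$. With the formula for mean return times, this yields
$$\chi_i=Nd_i-\frac{N-1}p,\qquad K(P)=\frac{N(N-1)}p .$$
If $p$ is known, the optimal floor at bounded prefactor has order $\tau^{-3/2}$. If one rule must serve two fixed, distinct values of $p$, Theorem 4 forces a floor of order at least $1/\tau$. This happens although both walks visit every node with the same frequency.

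We close with three remarks on scope.

- **Smooth nonlinear rules are covered.** Suppose that the initialization, update and output maps are time-invariant, vanish at the origin and are differentiable there. Replace $a$ by $ta$ and let $t\to0$. There are finitely many paths of each length, so the linearized rule inherits (2). Theorem 2(a) therefore applies.
- **Stationarity cannot be dropped.** On two nodes, let node 2 publish $a_2$ initially and copy $x_1$ whenever it is active. Let node $o=1$ publish the average at its first activation and never change it. This time-varying rule is exact.
- **Richer information patterns are not covered.** The lower bounds do not apply to rules that filter each neighbour's value separately, publish something other than their estimate, or exchange a second variable or a token. We have also not determined how the constants depend on $N$ or on $L/\nu$.

## References

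[1] S. M. Shah and K. Avrachenkov, "Linearly convergent asynchronous distributed ADMM via Markov sampling," arXiv:1810.05067, 2018.

[2] W. Shi, Q. Ling, K. Yuan, G. Wu and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] F. Iutzeler, P. Bianchi, P. Ciblat and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," *Proc. IEEE CDC*, 2013.

[4] N. Bastianello, R. Carli, L. Schenato and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," arXiv:1901.09252.

[5] X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed and W. Yin, "Walkman: A communication-efficient random-walk algorithm for decentralized optimization," arXiv:1804.06568.

[6] X. Wu, C. Liu, S. Magnússon and M. Johansson, "Asynchronous distributed optimization with delay-free parameters," arXiv:2312.06508.

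[7] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," arXiv:1111.4572.

[8] I. L. Donato Ridgley, R. A. Freeman and K. M. Lynch, "Self-healing first-order distributed optimization," arXiv:2104.01959.

[9] M. Even, "Stochastic gradient descent under Markovian sampling schemes," *Proc. ICML*, 2023.

[10] Y. Arjevani, S. Shalev-Shwartz and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," *J. Mach. Learn. Res.*, vol. 17, 2016.

[11] A. Sundararajan, B. Van Scoy and L. Lessard, "A canonical form for first-order distributed optimization algorithms," *Proc. ACC*, 2019.

[12] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, 1964.

[13] D. Jakovetić, J. Xavier and J. M. F. Moura, "Fast distributed gradient methods," *IEEE Trans. Autom. Control*, vol. 59, 2014.

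[14] R. A. Freeman, P. Yang and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," *Proc. IEEE CDC*, 2006.

[15] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[16] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.
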